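\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{The Number of Model Runs Needed for Variance Estimation with Hierarchical Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a Gaussian covariance matrix comes from a physical model and has hierarchical off-diagonal low-rank (HODLR) form with rank $k$, the likelihood of $n$ observations can be evaluated after $O(k\log n)$ runs of the model. Recovering the matrix is known to require that many runs. We ask how many are required to estimate a parameter. We consider models with two variance components, one of them unknown, whose covariance is exactly HODLR and whose Fisher information is at least $J\ge k$. Every estimator that makes at most $k\log_2(n/J)-2k-3$ adaptive forward, adjoint or covariance runs is essentially no better than a guess on some such model of condition number $n^{O(k)}$. The leading constant is sharp: if $J$ and $n/J$ tend to infinity, then $(1+o(1))k\log_2(n/J)$ runs give a consistent estimator. When $J$ is proportional to $n$, the logarithm is unnecessary even for efficiency. Any budget growing faster than $k(\log\log n)^2$ then attains the Cram\'er--Rao variance asymptotically, whatever the condition number. This rests on a new property of positive definite HODLR matrices: they can be approximately whitened in Frobenius norm by a block-diagonal matrix with blocks of order $k\log\log n$, and this order is optimal. All results assume exact arithmetic.
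\end{abstract}

\noindent\textbf{Key words.} Gaussian process, hierarchical matrices, parameter estimation, Fisher information, matrix-vector query complexity, lower bounds.

\smallskip
\noindent\textbf{AMS subject classifications.} 62F10, 62F12, 65F55, 68Q17

\section{Introduction}

A physics-based covariance model is obtained by passing a latent Gaussian field through a linear or linearized simulator. The entries of the resulting matrix are not available. Each product with a vector calls the simulator, so the number of such calls is a basic measure of the cost of inference.

Hierarchical off-diagonal low-rank (HODLR) matrices keep this number small. They admit fast solves and determinants \cite{Amb}, and the peeling algorithm recovers them from a few products per level \cite{LLY,Mar,HT}. Chen and Anitescu \cite{CA} built a maximum likelihood method on these facts. For $n$ observations and off-diagonal rank $k$, they assemble the covariance from about $2k\log_2(n/k)$ products, differentiate the construction, and obtain the score and Fisher information in quasilinear time. They also raise the question of whether a portion of the data could be fitted instead.

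Existing lower bounds do not show that these runs are statistically necessary. T.~Chen et al.\ \cite{CKH} proved that recovering a HODLR matrix takes $\Omega(k\log(n/k))$ products. That task has about $nk\log(n/k)$ unknowns, whereas an estimator returns one number and may err by its own standard deviation. Lower bounds for eigenvalues, linear systems and spectral sums \cite{BHSW,SWYZ,DEM} concern prescribed numerical tasks, which an estimator is free to avoid.

Estimators that never reconstruct the matrix are in fact well known. Stochastic score equations \cite{SCA} and inversion-free estimating equations \cite{ACS} need few products when the covariance is well conditioned. A symmetrized stochastic score has efficiency independent of the condition number \cite{SCA,GAS}, but it requires solves with a factor of the covariance. Hierarchical covariances can also be estimated from samples when the kernel is asymptotically smooth \cite{ADO}. We know of no result that gives the cost of estimation under the HODLR assumption alone.

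In this work, we show that the cost depends on the ratio of $n$ to the Fisher information. Consider exactly HODLR models with two variance components, one of them unknown, and information at least $J\ge k$. Our contributions are the following.
\begin{itemize}
\item[(a)] With $k\log_2(n/J)-2k-3$ runs, no estimator can tell a noise variance from twice its value on all such models (Theorem~\ref{thm:lower}). The runs may depend on the data and may call the simulator and its adjoint separately. The hard models have condition number $n^{O(k)}$.
\item[(b)] If $J\to\infty$ and $n/J\to\infty$, a random subset of the data gives a consistent estimator from $(1+o(1))k\log_2(n/J)$ runs (Theorem~\ref{thm:upper}).
\item[(c)] If $J$ is proportional to $n$, any number of runs growing faster than $k(\log\log n)^2$ gives an asymptotically efficient estimator (Corollary~\ref{cor:eff}). Some of these runs are simulations of the field. The underlying approximation of the score also applies to more general parameters (Theorem~\ref{thm:score}).
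\end{itemize}
For fixed $k$ and slowly diverging $J$, part (a) shows that the covariance construction of \cite{CA} is within a factor $2+o(1)$ of what any uniformly consistent method must spend. Part (c) shows that its dependence on $n$ can be reduced exponentially when information is plentiful.

Section~\ref{sec:model} defines the models and the cost of an estimator. Sections~\ref{sec:lower}, \ref{sec:upper} and \ref{sec:loglog} establish (a), (b) and (c), and Section~\ref{sec:disc} discusses their limits. Two longer arguments are placed in the appendices.

\section{Covariance Models and the Cost of an Estimator}\label{sec:model}

Throughout, $C$ is an absolute constant that may change between occurrences. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. A Gaussian matrix or vector has independent $\cN(0,1)$ entries unless another law is specified.

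\subsection{HODLR Matrices}

Let $n=k2^\tau$, and bisect $\{1,\dots,n\}$ repeatedly until the leaves have $k$ indices. A node of height $h$ has $k2^h$ indices and depth $\tau-h$. A symmetric matrix $A$ is $\mathrm{HODLR}(k')$ if $\rank A_{ab}\le k'$ for all siblings $a,b$ of this tree. Allowing larger dense leaves only enlarges the class, so our lower bound covers that case too.

\subsection{Models and Runs}

A model is a matrix $L=[L_0\ L_1]$ with $n$ rows. We observe one vector $y=L_0z_0+\sqrt\theta L_1z_1$, where $z_0,z_1$ are independent Gaussian vectors and $\theta\in[1,2]$ is unknown. Thus
\[
y\sim\cN(0,K(\theta)),\qquad K(\theta)=K_0+\theta K_1,\qquad K_i=L_iL_i^T .
\]
The parameter may be a noise variance, the variance of a latent field, or an overall scale. With $K=K(\theta)$ and $M=K^{-1/2}K_1K^{-1/2}$, the score and the Fisher information are
\begin{equation}\label{eq:score}
S(\theta)=\tfrac12\bigl(y^TK^{-1/2}MK^{-1/2}y-\tr M\bigr),\qquad \cI(\theta)=\tfrac12\|M\|_F^2 .
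\end{equation}
Here $0\preceq M\preceq I$ and $\cI(1)/4\le\cI(\theta)\le \cI(1)\le n/2$. Let $\cM(n,k,J)$ be the class of models with $\cI(1)\ge J$ for which every $K(\theta)$ is positive definite and both $K(\theta)$ and $K_1$ are $\mathrm{HODLR}(k)$.

A \emph{run} is the product of a chosen vector with one of $L$, $L^T$, $K_1$, or $K(\vartheta)$ for a chosen $\vartheta$. A covariance product counts as one run, although it calls both the simulator and its adjoint. A draw from $\cN(0,K(\vartheta))$ or $\cN(0,K_1)$ also takes one run. An \emph{$m$-run estimator} knows $n,k,J$ and sees $y$. It makes at most $m$ runs, each of which may depend on $y$, on earlier answers and on a random seed. All other computation is exact and free.

\section{A Lower Bound for Consistent Estimation}\label{sec:lower}

The hard problem is to estimate the variance of white measurement noise.

\begin{theorem}\label{thm:lower}
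Let $J\ge k$ and $0\le m\le k\log_2(n/J)-2k-3$. There is $\sigma\in[n^{-Ck},1]$ with the following property. For every $m$-run estimator $\hat\theta$ there are a model in $\cM(n,k,J)$ with $L_1=\sigma I$ and $\|K_0\|\le n^4$, and a value $\theta\in\{1,2\}$, such that
\[
\Pr\bigl(|\hat\theta-\theta|\ge\tfrac12\bigr)\ge\tfrac12-\tfrac1n .
\]
For estimators that make no products with $L$ itself, and $m\le k\log_2(n/(kJ))-2k-3$, one can take $\sigma\ge n^{-C}$.
\end{theorem}

The proof places many dense singular blocks inside one HODLR matrix. Their null spaces expose the noise, but too few runs are available to find them.

\subsection{Dense Blocks Inside a HODLR Matrix}

Fix a height $h$. For each node $w$ of that height, choose a descending path $w=w_h\supset\dots\supset w_0$. Let $\cC_w$ consist of the leaf $w_0$ and one leaf from the sibling of each $w_j$, $j<h$. Then $|\cC_w|=k(h+1)$.

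\begin{lemma}\label{lem:embed}
A symmetric matrix whose off-diagonal entries vanish outside $\bigcup_w\cC_w\times\cC_w$ is $\mathrm{HODLR}(k)$.
\end{lemma}

\begin{proof}
Two siblings meet the same set $\cC_w$ only if they are some $w_j$, $j<h$, and its sibling. The latter meets $\cC_w$ in $k$ indices and meets no other such set.
\end{proof}

The next proposition treats one block. Its proof, in Appendix~\ref{app:block}, starts from the Gaussian conditioning argument of \cite{BHSW,SWYZ}. The additional difficulty is that the data are correlated with the matrix and can steer the queries.

\begin{proposition}\label{prop:block}
Let $m+3\le r<d$. Let $F\in\R^{d\times r}$, $z$ and $\xi$ be independent and Gaussian, and put $y=Fz+\sqrt t\,\xi$. A procedure sees $y$ and makes $m$ adaptive products, each with $F$, $F^T$ or $FF^T$. For $0<\delta<1$, set
\[
\Gamma=d^22^d/\delta,\qquad \sigma^2=\delta/(45\Gamma^{11}).
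\]
Then the laws of the output for $t=\sigma^2$ and $t=2\sigma^2$ are within $5(m+1)\delta$ in total variation. If $r=d-1$ and no products with $F$ are made, the same holds with $\Gamma=d^5/\delta$.
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:lower}}

\textit{The models.} Put $h=\lfloor\log_2(n/J)\rfloor-1$, $d=k(h+1)$ and $r=kh$. The hypotheses give $1\le h\le\tau$ and $m\le r-3$. Let $L_0$ be the direct sum of independent $d\times r$ Gaussian matrices $F_w$ on the rows $\cC_w$ and of an identity matrix on the remaining rows. Take $\sigma$ from Proposition~\ref{prop:block} with $\delta=1/(5n^2)$. Since $d\le n$ and $2^d\le(2n)^k$, we have $\sigma\ge n^{-Ck}$.

By Lemma~\ref{lem:embed}, $K(\theta)=L_0L_0^T+\theta\sigma^2I$ is $\mathrm{HODLR}(k)$. At $\theta=1$, every null vector of $L_0^T$ is an eigenvector of $M$ with eigenvalue one. Hence
\[
\cI(1)\ge\tfrac12(d-r)2^{\tau-h}=n2^{-h-1}\ge J .
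\]

\textit{Comparing the two parameter values.} Change $\theta$ from 1 to 2 in one piece of $y$ at a time, where a piece is a set $\cC_w$ or a single remaining index. The maps applied by the runs do not depend on the true $\theta$. When the piece is $\cC_w$, all other pieces and matrices are independent of it and can be included in the seed. Each run then needs at most one product with $F_w$, $F_w^T$ or $F_wF_w^T$. By Proposition~\ref{prop:block}, the law of $\hat\theta$ changes by at most $5d\delta$.

A remaining index changes from $\cN(0,1+\sigma^2)$ to $\cN(0,1+2\sigma^2)$, which costs at most $\sigma^2\le\delta$. The total change is therefore at most $5n\delta=1/n$.

The events $|\hat\theta-1|<\frac12$ and $|\hat\theta-2|<\frac12$ are disjoint. So the failure probability, averaged over $L_0$ and $\theta\in\{1,2\}$, is at least $\frac12-\frac1{2n}$. Since $\E\tr K_0\le n^2$, the models with $\|K_0\|>n^4$ have probability at most $n^{-2}\le\frac1{2n}$. One of the remaining models proves the first claim.

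For the second claim, use $h=\lfloor\log_2(n/(kJ))\rfloor-1$, $d=k(h+1)$, $r=d-1$ and $\Gamma=d^5/\delta$. Again $m\le r-3$, and $\cI(1)\ge2^{\tau-h-1}\ge J$. \qed

\section{Attaining the Lower Bound by Subsampling}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $0<\epsilon<1$ and $36\epsilon^{-3}\le J\le n/2$. There is an estimator that makes at most
\[
k\log_2(n/J)+2k\log_2\log_2(n/J)+Ck\log(2/\epsilon)
\]
products with $K(1)$ and $K_1$, and satisfies $\Pr(|\hat\theta-\theta|>\epsilon)\le3\epsilon$ for every model in $\cM(n,k,J)$ and every $\theta\in[1,2]$.
\end{theorem}

Letting $\epsilon\to0$ slowly gives contribution (b). In this section $K=K(1)$. For an index set $\cS$, put
\[
M_\cS=K_{\cS\cS}^{-1/2}(K_1)_{\cS\cS}K_{\cS\cS}^{-1/2},\qquad \phi(\cS)=\|M_\cS\|_F^2 .
\]
Thus $\phi(\cS)$ is twice the information in $y_\cS$ at $\theta=1$.

\subsection{Estimation From a Given Subset}

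A union $\cS$ of leaves has \emph{branching depth} at most $\ell$ if every root-to-leaf path contains at most $\ell$ nodes whose two children both meet $\cS$.

\begin{lemma}\label{lem:subset}
If $\cS$ has branching depth at most $\ell$, then $k(\ell+1)+2$ runs give an estimator with $\Pr(|\hat\theta-\theta|>\epsilon)\le72/(\epsilon^2\phi(\cS))$ for $0<\epsilon\le1$.
\end{lemma}

\begin{proof}
We first recover $K_{\cS\cS}$. We use peeling with the generalized Nystr\"om formula, as in \cite{CKH}, but share one test matrix among all levels. Restrict the tree to $\cS$ and contract the nodes with one child, which leaves a tree of depth at most $\ell$. Draw a Gaussian $\Omega\in\R^{|\cS|\times k}$. For $1\le j\le\ell$, let $\Omega^{(j)}$ agree with $\Omega$ on the first children of the nodes of depth $j-1$ and vanish elsewhere. Multiply these $\ell+1$ matrices by $K_{\cS\cS}$.

Suppose that, at a node $w$ of depth $j-1$ with children $a,b$, we know the products of $K_{ww}$ with all test matrices restricted to $w$. Those with $\Omega^{(j)}$ and $\Omega-\Omega^{(j)}$ give $K_{ba}\Omega_a$ and $K_{ab}\Omega_b$. Since $\rank K_{ab}\le k$, almost surely
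\[
K_{ab}=K_{ab}\Omega_b\,(\Omega_a^TK_{ab}\Omega_b)^{\dagger}\,\Omega_a^TK_{ab}.
\]
Subtracting this block and its transpose gives the products at $a$ and $b$. At a leaf $v$, the square matrix $\Omega_v$ is almost surely invertible, so $K_{vv}$ is determined.

Now write $M=M_\cS$, $\phi=\phi(\cS)$ and $u=K_{\cS\cS}^{-1/2}y_\cS\sim\cN(0,I+(\theta-1)M)$. For an independent Gaussian vector $\xi$, two products with $K_1$ give
\[
\hat\theta=1+\frac{u^TMu-\xi^TM\xi}{|M\xi|^2}
=\theta+\frac{u^TMu-\xi^T(M+(\theta-1)M^2)\xi}{|M\xi|^2}.
\]
The last numerator has mean zero and variance at most $16\phi$. The denominator has mean $\phi$ and variance at most $2\phi$. By Chebyshev's inequality, the failure probability is at most $64/(\epsilon^2\phi)+8/\phi$.
\end{proof}

In particular, $k(\tau+1)+2$ runs always give error $O_P(J^{-1/2})$, including on the models of Theorem~\ref{thm:lower}.

\subsection{Choosing the Subset}

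The estimator does not know where the information lies. It can, however, rely on most of it lying low in the tree.

\begin{lemma}\label{lem:local}
The function $\phi$ is monotone under inclusion, and $\phi(a\cup b)\le\phi(a)+\phi(b)+2k$ for siblings $a,b$.
\end{lemma}

\begin{proof}
The quantity $\phi(\cS)$ is the sum of the squared eigenvalues of the form $K_1$ relative to the form $K$ on $\R^\cS$. These eigenvalues lie in $[0,1]$. By interlacing, restriction to a subspace of codimension $j$ lowers the sum by an amount between $0$ and $j$. This proves monotonicity. On the subspace $K_{ba}x_a=(K_1)_{ba}x_a=0$ of $\R^{a\cup b}$, which has codimension at most $2k$, both forms agree with their block-diagonal parts. Applying interlacing to both pairs of forms gives the inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Set
\[
R=72k\epsilon^{-3},\qquad h=\lceil\log_2(3R2^\tau/J)\rceil,\qquad c=\lceil\log_2((h+1)/\epsilon)\rceil .
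\]
Without making any runs, we choose a set $\cS$ of branching depth at most $h+2c$ such that $\phi(\cS)\ge72\epsilon^{-3}$ with probability at least $1-2\epsilon$. Lemma~\ref{lem:subset} then gives both the error bound and the count. If $h+2c\ge\tau$, take all indices. Assume from now on that $h+2c<\tau$.

\textit{Counting informative nodes.} Call $w$ \emph{rich} if $\phi(w)\ge R$. Leaves have $\phi\le k$, so Lemma~\ref{lem:local} gives by induction
\[
\phi(w)\le R+(R+2k)\,\#\{\text{rich nodes contained in }w\}.
\]
Let $\nu$ be the number of rich nodes of height at most $h$. Apply Lemma~\ref{lem:local} above height $h$ and the last inequality at height $h$. This gives $2J\le3R(2^{\tau-h}+\nu)$. Since $3R2^{\tau-h}\le J$, we get $\nu\ge2^{\tau-h}$. So at some height $g_*\le h$, a fraction at least $2^{g_*-h}/(h+1)$ of the nodes is rich.

\textit{Sampling all heights at once.} For each $g=0,\dots,h$ and each node of depth $h+c-g$, independently pick a uniformly random descendant of height $g$. The \emph{zone} of this pick is its ancestor of depth $h+2c-g$. Discard every pick that lies in the zone of a pick of greater height, and let $\cS$ be the union of the survivors.

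The expected number of rich picks of height $g_*$ is at least $2^c/(h+1)\ge1/\epsilon$. By independence, there is none with probability at most $e^{-1/\epsilon}\le\epsilon$. Condition on the picks of height $g_*$ and fix a rich one. Each greater height discards it with probability $2^{-c}$, so it survives with probability at least $1-\epsilon$. In that case $\phi(\cS)\ge R$.

\textit{Branching depth.} Let $w$ be a survivor of height $g$ with zone $Z$. No other pick of height $g$ meets $Z$, and lower picks that meet $Z$ are discarded. If a higher pick met $Z$, its zone would contain $Z$, and $w$ would have been discarded. Hence $\cS\cap Z=w$. A path through $w$ therefore branches at most $h+2c-g$ times above $Z$ and $g$ times inside $Z$.
\end{proof}

\section{Score Equations and Fisher Information From Fewer Runs}\label{sec:loglog}

Subsampling gives consistency but discards most of the information. We now retain almost all of it when $J$ is proportional to $n$. Assume $n\ge16$. For a node size $B$, we call the $N=n/B$ nodes of that size \emph{blocks}, and block-diagonal refers to this partition.

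\subsection{Block-diagonal Whitening}

A block can be correlated with the rest of the data in about $k\log_2N$ directions. Positive definiteness implies that only $O(k\log\log n)$ directions per block need to be removed.

\begin{lemma}\label{lem:structure}
Let $A$ be positive definite with $\rank A_{ab}\le k$ for all siblings of size at least $B$. Put $r=32k(\lceil\log_2\log_2n\rceil+1)$. There is a block-diagonal orthogonal projector $P^*$, with nullity at most $r$ in each block, such that
\[
\|P^*AP^*\|_F^2\le\Xi(A):=\sum_{v}\|A_{vv}\|_F^2+128k\sum_wN_w^{1/4}\max_{v\subset w}\|A_{vv}\|^2 .
\]
Here $v$ ranges over blocks, and $w$ over nodes containing $N_w\ge2$ blocks.
\end{lemma}

The proof is in Appendix~\ref{app:structure}. The lemma determines the block size needed for whitening.

\begin{theorem}\label{thm:blocks}
For every positive definite $\mathrm{HODLR}(k)$ matrix $K$ there is a block-diagonal $D$ with
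\[
\|DKD^T-I\|_F^2\le Cn\,\frac{k\log\log n}{B}.
\]
If $4\cdot3^{B/k}\le\log_2(n/B)$, there is such a $K$ for which $\|DKD^T-I\|_F^2\ge n/2$ for every block-diagonal $D$.
\end{theorem}

\begin{proof}
Let $\bar K$ be the block-diagonal part of $K$. Apply Lemma~\ref{lem:structure} to $A=\bar K^{-1/2}K\bar K^{-1/2}$ and take $D=P^*\bar K^{-1/2}$. Then $\Xi(A)\le n+CkN$ and $\tr(P^*AP^*)\ge n-rN$, which proves the first claim.

For the second, index the variables by a block and a position within it. Divide the $B$ positions into groups $i=1,\dots,B/k$ of size $k$, and put $j_i=4\cdot3^i$. Let $E_j$ be the $N\times N$ zero-one matrix indicating that two blocks lie in the same node of size $2^jB$. Make different positions independent, and give each position of group $i$ the covariance
\[
K^{(i)}=I+2^{-j_{i-1}-1}(E_{j_i}-E_{j_{i-1}})\succeq\tfrac12I .
\]
Within a block, $K$ is the identity. Any higher sibling block involves at most one group and has rank at most one per position. So $K$ is $\mathrm{HODLR}(k)$.

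With $W=D^TD$, the error equals $\tr(WKWK)-2\tr(WK)+n$, which is convex in $W$. It is invariant under sign changes of positions and under tree automorphisms permuting the blocks. After averaging over these, $W$ is diagonal with one value per position. Optimizing that value shows that a position of group $i$ contributes at least $N-N^2/\|K^{(i)}\|_F^2$. Finally, $\|K^{(i)}\|_F^2\ge2^{j_{i-1}-3}N\ge2N$.
\end{proof}

\subsection{Matrix-free Construction}

Fix $0<\epsilon\le\frac12$. With $r$ as in Lemma~\ref{lem:structure}, set
\[
s=r+1+\lceil r/\epsilon\rceil,\qquad T=\lceil\log_2(\epsilon^{-1}\log n)\rceil .
\]
If $n\le Ts/\epsilon$, read $K$ with $n$ products and take $B=n$, $D=K^{-1/2}$. Otherwise let $B$ be the smallest node size that is at least $Ts/\epsilon$, and proceed as follows.

\begin{quote}
\textbf{Algorithm 1} (Blockwise deflation).

\textit{Step 1.} Make $s_0=\lceil B/\epsilon^2\rceil$ draws from $\cN(0,K)$. Let $\hat K$ be the block-diagonal part of their sample second-moment matrix. Write $A=\hat K^{-1/2}K\hat K^{-1/2}$, and set $P=I$.

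\textit{Step 2.} Repeat $T$ times: draw a Gaussian $\Omega\in\R^{n\times s}$, compute $Y=PAP\Omega$, and subtract from each block $P_v$ the orthogonal projector onto the range of the block row $Y_v$.

\textbf{Output:} $D=P\hat K^{-1/2}$.
\end{quote}

\begin{proposition}\label{prop:alg}
For every positive definite $\mathrm{HODLR}(k)$ matrix $K$, this construction uses $O(k\epsilon^{-5}(\log\log n)^2)$ draws and products, and $\E\|DKD^T-I\|_F^2\le C\epsilon n$.
\end{proposition}

\begin{proof}
The count follows from $B=O(k\epsilon^{-3}(\log\log n)^2)$. Only Algorithm 1 needs an error analysis.

\textit{The diagonal blocks.} The matrix $A_{vv}^{-1}$ has the eigenvalues of $HH^T/s_0$ for a $B\times s_0$ Gaussian $H$. We use two standard bounds. For $t\ge1$,
\[
\Pr\bigl(\|H^\dagger\|\ge et\sqrt{s_0}/(s_0-B+1)\bigr)\le t^{-(s_0-B+1)}
\]
\cite[Proposition 10.4]{HMT}. Also, all singular values of $H$ are within $\sqrt B+t$ of $\sqrt{s_0}$ with probability at least $1-2e^{-t^2/2}$ \cite[Theorem II.13]{DS}. As $s_0\ge4B$ and $B\ge64$, these give $\E\|A_{vv}\|^8\le C$ and $\E\|A_{vv}^{-1}-I\|^4\le C\epsilon^4$. Consequently
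\[
\E\|A_{vv}-I\|^2\le C\epsilon^2,\qquad \E\max_{v\subset w}\|A_{vv}\|^2\le CN_w^{1/4}.
\]
Since $\sum_wN_w^{1/2}\le3N$ and $kN\le\epsilon n$, we obtain $\E\,\Xi(A)\le(1+C\epsilon)n$.

\textit{One deflation.} Condition on $A$ and the current $P$, and let $P'$ be the next projector. Put $\Psi(P)=A^{1/2}PA^{1/2}$, so that $\|\Psi(P)\|_F=\|PAP\|_F$. For any matrix $G$, the projector $Q$ onto the range of $G\Omega$ satisfies
\[
\E\|(I-Q)G\|_F^2\le\Bigl(1+\frac r{s-r-1}\Bigr)\min_{\rank G'\le r}\|G-G'\|_F^2
\]
\cite[proof of Theorem 10.5]{HMT}. Apply this to $G=P_vA_{v,:}P$ and $G'=P_v(I-P_v^*)A_{v,:}P$. It gives $\E\|P_v'A_{v,:}P\|_F^2\le(1+\epsilon)\|P_v^*A_{v,:}P\|_F^2$. Sum over $v$ and use $0\preceq\Psi(P')\preceq\Psi(P)$:
\[
\E\|\Psi(P')\|_F^2\le\E\tr\bigl(\Psi(P')\Psi(P)\bigr)\le(1+\epsilon)\tr\bigl(\Psi(P^*)\Psi(P)\bigr)\le(1+\epsilon)\,\Xi(A)^{1/2}\|\Psi(P)\|_F .
\]

\textit{All deflations.} Let $x_t$ be the unconditional mean of $\|PAP\|_F^2$ after $t$ rounds. By Cauchy--Schwarz, $x_{t+1}\le(\bar xx_t)^{1/2}$ with $\bar x=(1+C\epsilon)n$. Also $x_0\le\E(\tr A)^2\le Cn^2$. Hence
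\[
x_T\le\bar x\,(Cn)^{2^{-T}}\le(1+C\epsilon)n .
\]
At most $Ts\le\epsilon B$ directions are removed from each block, so $\E\tr(PAP)\ge(1-C\epsilon)n$. Expanding $\|PAP-I\|_F^2$ completes the proof.
\end{proof}

\subsection{Approximate Score and Efficient Estimation}

The next result allows a general parameter. At a given parameter value, let $K$ be the covariance and $\dot K$ its derivative. Define $M=K^{-1/2}\dot KK^{-1/2}$, and define $S$ and $\cI$ by \eqref{eq:score}. We allow rank $2k$ for $\dot K$, as in \cite{CA}.

\begin{theorem}\label{thm:score}
Let $K$ be positive definite and $\mathrm{HODLR}(k)$, and let $\dot K$ be $\mathrm{HODLR}(2k)$ with $-K\preceq\dot K\preceq K$. Let $0<\epsilon\le\frac12$. From $O(k\epsilon^{-5}(\log\log n)^2)$ products with $K$ or $\dot K$ and draws from $\cN(0,K)$, all independent of $y$, one can compute a symmetric block-diagonal $W$ and numbers $\bar Q,\tilde\cI$ such that
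\[
\E\|K^{1/2}WK^{1/2}-M\|_F^2\le C\epsilon n,\qquad \E(\bar Q-\tr WK)^2\le C\epsilon n,\qquad \E|\tilde\cI-\cI|\le C\sqrt\epsilon\,n .
\]
In particular, $\tilde S=\frac12(y^TWy-\bar Q)$ satisfies $\E(\tilde S-S)^2\le C\epsilon n$ when $y\sim\cN(0,K)$.
\end{theorem}

\begin{proof}
Take $D$ from Proposition~\ref{prop:alg}, and write $DK^{1/2}=U\Theta^{1/2}$ with $U$ orthogonal and $\Theta\succeq0$. Then $\eta=\|\Theta-I\|_F$ satisfies $\E\eta^2\le C\epsilon n$. For $x\ge0$, both $|\sqrt x-1|$ and $(\sqrt x-1)^2$ are at most $|x-1|$. Expanding around the identity therefore gives
\begin{equation}\label{eq:sandwich}
\|\Theta^{1/2}X\Theta^{1/2}-X\|_F\le3\eta\qquad\text{whenever }\|X\|\le1 .
\end{equation}
So $\dot A=D\dot KD^T$ is within $3\eta$ of the contraction $M'=UMU^T$ in Frobenius norm.

The part $Z$ of $\dot A$ outside the diagonal blocks has rank at most $4k(N-1)\le4\epsilon n$. Thus
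\[
\|Z\|_F^2=\tr(Z\dot A)\le(2\sqrt{\epsilon n}+3\eta)\|Z\|_F .
\]
We estimate the diagonal blocks of $\dot A$ by those of $\dot A\Omega\Omega^T/s_1$, where $\Omega$ is Gaussian with $s_1=\lceil(B+1)/\epsilon\rceil$ columns. This is a block version of stochastic diagonal estimation \cite{BKS}. Entry $(i,j)$ has variance $(|\dot A_{i,:}|^2+\dot A_{ij}^2)/s_1$, so the total mean square error is at most $\epsilon\|\dot A\|_F^2\le\epsilon(\sqrt n+3\eta)^2$.

Symmetrize the estimate and clip its eigenvalues to $[-1,1]$. Neither operation increases the Frobenius distance to $M'$. The result is a block-diagonal contraction $\hat M$ with $\E\|\hat M-M'\|_F^2\le C\epsilon n$.

Set $W=D^T\hat MD$. The first bound follows from \eqref{eq:sandwich} with $X=U^T\hat MU$. Let $\bar Q$ be the average of $x^TWx$ over $\lceil1/\epsilon\rceil$ new draws $x\sim\cN(0,K)$. Given $W$, its variance is at most $2\epsilon\|K^{1/2}WK^{1/2}\|_F^2$, which gives the second bound. For the third, take $\tilde\cI=\frac12\|\hat M\|_F^2$ and use $\|\hat M\|_F,\|M'\|_F\le\sqrt n$. The bound for $\tilde S$ follows from the first two.
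\end{proof}

\begin{corollary}\label{cor:eff}
Fix $\delta>0$, and let $n\to\infty$ with $m/(k(\log\log n)^2)\to\infty$. There are $m$-run estimators such that, along any sequence of models in $\cM(n,k,\delta n)$ and parameters $\theta\in[1,2]$,
\[
\hat\theta-\theta=S(\theta)/\cI(\theta)+o_P(n^{-1/2}),\qquad \cI(\theta)^{1/2}(\hat\theta-\theta)\xrightarrow{D}\cN(0,1).
\]
\end{corollary}

\begin{proof}
We use Le Cam's one-step correction of a discretized pilot estimate \cite[Section 5.7]{vdV}. Let the integer $1/\epsilon$ tend to infinity slowly enough that Theorem~\ref{thm:upper} applies and all runs below fit in the budget. Round the estimate of Theorem~\ref{thm:upper} to the nearest multiple $\theta_0$ of $\epsilon$ in $[1,2]$. Apply Theorem~\ref{thm:score} to $K=K(\theta_0)$ and $\dot K=K_1$ with fresh randomness, draw $y_1\sim\cN(0,K_1)$, and set
\[
\hat\theta=\theta_0+\frac{y^TWy-\bar Q}{y_1^TWy_1}.
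\]
With probability tending to one, $\theta_0$ is one of at most five grid points within $2\epsilon$ of $\theta$. By a union bound, it suffices to treat a deterministic $\theta_0$ with $\Delta=\theta-\theta_0\to0$.

Put $\tilde M=K^{1/2}WK^{1/2}$ and $u=K^{-1/2}y\sim\cN(0,I+\Delta M)$. We have $\bar Q=\tr\tilde M+o_P(\sqrt n)$ and $y_1^TWy_1=\tr(\tilde MM)+O_P(\sqrt n)$. Therefore
\[
(\hat\theta-\theta)\,y_1^TWy_1=u^T\tilde Mu-\tr\bigl(\tilde M(I+\Delta M)\bigr)+o_P(\sqrt n).
\]
Now $2S(\theta)$ is the centered quadratic form in $u$ with matrix $M(I+\Delta M)^{-2}$. This matrix is within $o_P(\sqrt n)$ of $\tilde M$ in Frobenius norm, and $\tilde M$ is independent of $u$. So the right-hand side is $2S(\theta)+o_P(\sqrt n)$.

Moreover, $\tr(\tilde MM)=2\cI(\theta)+o_P(n)$ and $\cI(\theta)\ge\delta n/4$. This proves the expansion. Finally, $S(\theta)$ is a sum of independent centered $\chi_1^2$ variables with bounded weights and variance $\cI(\theta)\to\infty$, so Lyapunov's theorem gives the normal limit.
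\end{proof}

\section{Discussion}\label{sec:disc}

For HODLR models with one unknown variance component, the worst-case cost of consistency is $(1+o(1))k\log_2(n/J)$ runs when $J\ge k$ and both $J$ and $n/J$ diverge. The logarithm in \cite{CA} is thus unavoidable over $\cM(n,k,J)$ whenever $k\le J\le n^{1-\alpha}$ for a fixed $\alpha>0$. A suitable portion of the data attains the threshold. When information is proportional to $n$, full efficiency costs far fewer runs than recovering the covariance matrix.

These statements concern exact ranks and exact arithmetic, and we have not tested the algorithms numerically. The hard models are ill conditioned and are not discretizations of a particular differential equation, so further physical structure may permit cheaper methods.

Two questions remain open. Theorem~\ref{thm:blocks} shows that an iterated logarithm is necessary for the block size, but we have not shown that efficient estimation requires one in the number of runs. We have also not determined the cost of efficiency, as opposed to consistency, for intermediate levels of information such as $J=\sqrt n$.

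\begin{thebibliography}{99}\small
\bibitem{Amb} S.~Ambikasaran, D.~Foreman-Mackey, L.~Greengard, D.~W.~Hogg, and M.~O'Neil, \emph{Fast direct methods for Gaussian processes}, IEEE Trans. Pattern Anal. Mach. Intell., 38 (2016).
\bibitem{ACS} M.~Anitescu, J.~Chen, and M.~L.~Stein, \emph{An inversion-free estimating equations approach for Gaussian process models}, J. Comput. Graph. Statist., 26 (2017).
\bibitem{ADO} R.~Armstrong, A.~Damle, and S.~E.~Otto, \emph{Estimating hierarchically rank structured covariance matrices}, arXiv:2609.09944, 2026.
\bibitem{BKS} C.~Bekas, E.~Kokiopoulou, and Y.~Saad, \emph{An estimator for the diagonal of a matrix}, Appl. Numer. Math., 57 (2007).
\bibitem{BHSW} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth, \emph{The gradient complexity of linear regression}, COLT 2020; arXiv:1911.02212.
\bibitem{CKH} T.~Chen, F.~Duman Keles, D.~Halikias, C.~Musco, C.~Musco, and D.~Persson, \emph{Near-optimal hierarchical matrix approximation from matrix-vector products}, SODA 2025; arXiv:2407.04686.
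\bibitem{CA} Y.~Chen and M.~Anitescu, \emph{Scalable physics-based maximum likelihood estimation using hierarchical matrices}, arXiv:2303.10102, 2023.
\bibitem{DS} K.~R.~Davidson and S.~J.~Szarek, \emph{Local operator theory, random matrices and Banach spaces}, in Handbook of the Geometry of Banach Spaces, Vol.~I, North-Holland, 2001.
\bibitem{DEM} M.~Derezi\'nski, E.~N.~Epperly, and R.~A.~Meyer, \emph{The matrix-vector complexity of $Ax=b$}, arXiv:2602.04842, 2026.
\bibitem{GAS} C.~J.~Geoga, M.~Anitescu, and M.~L.~Stein, \emph{Scalable Gaussian process computations using hierarchical matrices}, J. Comput. Graph. Statist., 29 (2020).
\bibitem{HT} D.~Halikias and A.~Townsend, \emph{Structured matrix recovery from matrix-vector products}, arXiv:2212.09841, 2022.
\bibitem{HMT} N.~Halko, P.-G.~Martinsson, and J.~A.~Tropp, \emph{Finding structure with randomness}, SIAM Rev., 53 (2011).
\bibitem{LLY} L.~Lin, J.~Lu, and L.~Ying, \emph{Fast construction of hierarchical matrix representation from matrix-vector multiplication}, J. Comput. Phys., 230 (2011).
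\bibitem{Mar} P.-G.~Martinsson, \emph{Compressing rank-structured matrices via randomized sampling}, SIAM J. Sci. Comput., 38 (2016).
\bibitem{SCA} M.~L.~Stein, J.~Chen, and M.~Anitescu, \emph{Stochastic approximation of score functions for Gaussian processes}, Ann. Appl. Stat., 7 (2013).
\bibitem{SWYZ} X.~Sun, D.~P.~Woodruff, G.~Yang, and J.~Zhang, \emph{Querying a matrix through matrix-vector products}, ICALP 2019.
\bibitem{vdV} A.~W.~van der Vaart, \emph{Asymptotic Statistics}, Cambridge University Press, 1998.
\end{thebibliography}

\appendix

\section{Hiding the Noise in One Dense Block}\label{app:block}

\subsection{Adaptive Queries Do Not Find a Near-null Vector}

Let $G\in\R^{d\times p}$ be Gaussian, with $p\le d$. Suppose that orthonormal vectors $x_1,\dots,x_q$, $q\le p-2$, are chosen adaptively, and that query $j$ returns $G^Tx_j$ and $GG^Tx_j$. Let $\alpha_jv_j$, with $\alpha_j>0$ and $|v_j|=1$, be the component of $G^Tx_j$ orthogonal to $v_1,\dots,v_{j-1}$. The first $j$ answers are equivalent to $G^Tx_i$ and $Gv_i$ for $i\le j$.

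Given these answers, the compression of $G$ to $\{x_1,\dots,x_j\}^\perp\times\{v_1,\dots,v_j\}^\perp$ is Gaussian. Indeed, each query reveals one row of the preceding compression and then one column, in orthonormal bases determined by what is already known (compare \cite{BHSW}). It also follows that, given the first $j-1$ answers,
\begin{equation}\label{eq:step}
Gv_j=\alpha_jx_j+c_j,\qquad \alpha_j^2\sim\chi^2_{p-j+1},
\end{equation}
where $c_j$ is Gaussian on $\{x_1,\dots,x_j\}^\perp$ and independent of $\alpha_j$. Write $X=[x_1\cdots x_q]$ and $V=[v_1\cdots v_q]$.

\begin{lemma}\label{lem:null}
In this setting, $\E\tr\bigl[(X^TGG^TX)^{-1}\bigr]\le d^2\binom{d-1}{p-2}$.
\end{lemma}

\begin{proof}
Fix a unit vector $e_0\in\R^d$, and define
\[
\beta_j=x_j^Te_{j-1},\qquad \zeta_j=\beta_j/\alpha_j,\qquad e_j=e_{j-1}-\zeta_jGv_j .
\]
By \eqref{eq:step}, $X^Te_q=0$, so $\zeta=(X^TGV)^{-1}X^Te_0$. Since $\E\alpha_j^{-2}=1/(p-j-1)$,
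\[
\E\bigl[|e_j|^2\mid\text{past}\bigr]=|e_{j-1}|^2-\beta_j^2+\beta_j^2\,\frac{d-j}{p-j-1}\le\frac{d-j}{p-j-1}\,|e_{j-1}|^2 .
\]
These factors are at least one, and their product over $j\le p-2$ is $\binom{d-1}{p-2}$. Hence $\E\zeta_j^2\le\E|e_{j-1}|^2\le\binom{d-1}{p-2}$. Sum over $j$ and over an orthonormal basis of vectors $e_0$, and use $(X^TGV)(X^TGV)^T=X^TGG^TX$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:block}}

\textit{Step 1: removing the forward products.} Split any event about the output according to the number $s\in\{0,\dots,m\}$ of products with $F$. It suffices to prove the bound $5\delta$ for a procedure that makes at most $s$ such products and at most $r-3-s$ others.

If $U$ is an independent Haar orthogonal matrix, then $(FU,y)$ has the law of $(F,y)$. We answer the procedure using $FU$ and generate $U$ as it is needed. We maintain a subspace $\mathcal W\subset\R^r$ on which both $F$ and $U^T$ are known.

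For a product with $(FU)^T$ or $FF^T$ at $x$, request $F^Tx$ and $FF^Tx$. Then add $F^Tx$ to $\mathcal W$ and extend $U^T$ according to its conditional law. For a product $FUv$ with $v\notin U^T\mathcal W$, the matrix $U$ sends the normalized component of $v$ orthogonal to $U^T\mathcal W$ to a uniform unit vector in $\mathcal W^\perp$. Generate this vector by projecting and normalizing an unused independent Gaussian vector $g$. The answer is then determined by $Fg$, and we add $g$ to $\mathcal W$.

The $s$ pairs $(g,Fg)$ can be supplied at the start. By rotation invariance, we may therefore assume that
\[
F=[F_0\ G],\qquad y=F_0z_0+Gz+\sqrt t\,\xi,
\]
where $F_0$ is known, $G$ has $p=r-s$ columns, and $z$ now denotes the last $p$ latent coordinates. The procedure requests $G^Tx_j$ and $GG^Tx_j$. After orthogonalizing and padding, it makes exactly $q=p-3$ orthonormal queries.

\textit{Step 2: the likelihood of the answers.} Let $\Pi=VV^T$ and $\rho=|(I-\Pi)z|$. The \emph{record} consists of the seed, $F_0$, $y$, all answers and $\rho$. It determines the output, and it determines
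\[
\Sigma=F_0F_0^T+G\Pi G^T+\rho^2(I-XX^T).
\]
Consider the reference measure under which $y$ has Lebesgue measure and is independent of the seed and of $F_0,G,z_0,z$. The true joint law has density $\varphi(y-F_0z_0-Gz;\,tI)$ relative to it, where $\varphi(\cdot\,;A)$ denotes the $\cN(0,A)$ density.

Under the reference measure, $y$ acts as part of the seed, and $z_0,z$ are independent of the answers. Given the record, $z_0$ and $\Pi z$ are thus Gaussian on their respective spaces. Independently, $G(I-\Pi)z\sim\cN(0,\rho^2(I-XX^T))$, because the unrevealed compression of $G$ is Gaussian. So $F_0z_0+Gz$ is conditionally $\cN(0,\Sigma)$.

Taking the conditional expectation of the density shows that the record has density $\varphi(y;\Sigma+tI)$ relative to a measure that does not depend on $t$. If $\lambda$ is the least eigenvalue of $\Sigma$, differentiation in $t$ gives
\begin{equation}\label{eq:lr}
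\Bigl|\log\frac{\varphi(y;\Sigma+2\sigma^2I)}{\varphi(y;\Sigma+\sigma^2I)}\Bigr|\le\frac{\sigma^2}2\Bigl(\frac d\lambda+\frac{|y|^2}{\lambda^2}\Bigr).
\end{equation}

\textit{Step 3: bounding $\lambda$.} Work under the true law with $t=\sigma^2$, and first suppose $q\ge1$. Condition on the seed and on $F_0,z_0,z,\xi$ and $Gz$. This fixes $y$, while the restriction $G^\circ$ of $G$ to $z^\perp$ remains a $d\times(p-1)$ Gaussian matrix. The answers can be computed from $G^{\circ T}x_j$ and $G^\circ G^{\circ T}x_j$, so Lemma~\ref{lem:null} applies to $G^\circ$. Thus the least singular value $\gamma$ of $G^{\circ T}X$ satisfies
\[
\E\gamma^{-2}\le d^2\binom{d-1}{p-3}\le\delta\Gamma .
\]
This holds for both choices of $\Gamma$: the binomial coefficient is at most $2^d$, and it is at most $d^3$ when $p=d-1$.

Also, $\E\|G\|^2$, $\E|y|^2$ and $\E|z|^{-2}$ are at most $d^2\le\delta\Gamma$. With probability at least $1-4\delta$, therefore, each of $1/\gamma$, $\|G\|$, $|y|$ and $1/|z|$ is at most $\Gamma^{1/2}$. Assume this event.

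For a unit vector $x$ in the range of $X$, the vector $G^Tx$ has length at most $\|G\|$, and its component orthogonal to $z$ has length at least $\gamma$. The sine of the angle between $z$ and the range of $\Pi$ is thus at least $\gamma/\|G\|$. Hence $\rho\ge|z|\gamma/\|G\|\ge\Gamma^{-3/2}$.

Now let $u^T\Sigma u\le1$, and write $u=u_1+u_2$ with $u_1=XX^Tu$. Then $|u_2|\le1/\rho$, and
\[
\gamma|u_1|\le|G^Tu_1|=|\Pi G^Tu_1|\le1+\|G\|/\rho .
\]
So $|u|\le3\Gamma^{5/2}$, which means $1/\lambda\le9\Gamma^5$. If $q=0$, the same bound follows directly from $\lambda\ge|z|^2$.

The right-hand side of \eqref{eq:lr} is therefore at most $45\sigma^2\Gamma^{11}=\delta$ with probability at least $1-4\delta$. The total variation distance is the mean of the positive part of one minus the likelihood ratio, so it is at most $5\delta$. \qed

\section{Removing Few Directions From Each Block}\label{app:structure}

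We prove Lemma~\ref{lem:structure}. Put $E=A^{1/2}$. For a node $w$, let $H_w$ be the span of the rows of $E$ indexed by $w$, and let $\Pi_w$ be the orthogonal projector onto $H_w$.

\textit{Step 1: a volume inequality.} Fix an integer $s\ge1$ and a matrix $X\in\R^{n\times s}$. Put $f(w)=\det(X^T\Pi_wX)^{1/s}$. Suppose $w$ has children $a,b$ of size at least $B$, and let $Q_a,Q_b$ be orthonormal bases of $H_a,H_b$. The nonzero eigenvalues of $\Pi_a+\Pi_b$ are those of
\[
\begin{bmatrix}I&Q_a^TQ_b\\ Q_b^TQ_a&I\end{bmatrix},\qquad\text{where }\rank(Q_a^TQ_b)=\rank A_{ab}\le k .
\]
At most $k$ of them exceed one, and none exceeds two. Moreover, $\Pi_a+\Pi_b$ is supported on $H_w$. Minkowski's determinant inequality and interlacing now give
\[
f(a)+f(b)\le\det\bigl(X^T(\Pi_a+\Pi_b)X\bigr)^{1/s}\le2^{k/s}f(w).
\]
Iterating and using the arithmetic-geometric mean inequality, we obtain
\begin{equation}\label{eq:volume}
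\sum_{v\subset w}f(v)\le N_w^{k/s}\,\|X\|_F^2/s .
\end{equation}

\textit{Step 2: from volumes to traces.} Let $Z\succeq0$ have trace one, and let the columns of $X$ be independent $\cN(0,Z)$ vectors. Let $\mu_v$ be the minimum of $\tr(\Pi Z)$ over projectors $\Pi$ onto subspaces of codimension at most $s$ in $H_v$.

By Gram--Schmidt, $f(v)=\prod_{j\le s}d_j^{2/s}$, where $d_j$ is the distance of $\Pi_vx_j$ from the span of its predecessors. Given the earlier columns, $d_j^2$ has the law of $\sum_i\lambda_ig_i^2$, where the $g_i$ are independent $\cN(0,1)$ variables, $\lambda_i\ge0$ and $\sum_i\lambda_i\ge\mu_v$. By concavity of $x^{1/s}$, the conditional mean of $d_j^{2/s}$ is at least $\mu_v^{1/s}\,\E|g_1|^{2/s}$. Hence
\[
\E f(v)\ge\mu_v\bigl(\E|g_1|^{2/s}\bigr)^s\ge\mu_v\exp(\E\log g_1^2)\ge\mu_v/4,
\]
because $\E\log g_1^2=-1.27\ldots$. Taking expectations in \eqref{eq:volume} gives $\sum_{v\subset w}\mu_v\le4N_w^{k/s}$.

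\textit{Step 3: one choice for all $Z$.} Consider the compact convex set of families $(W_v)_{v\subset w}$ with $0\preceq W_v\preceq\Pi_v$ and $\tr(\Pi_v-W_v)\le s$. By Step 2 and the minimax theorem, one such family satisfies
\[
\Bigl\|\sum_{v\subset w}W_v\Bigr\|=\max_Z\sum_{v\subset w}\tr(W_vZ)\le4N_w^{k/s}.
\]
Keep the eigenvectors of $W_v$ whose eigenvalues are at least $\frac12$. They span a subspace of codimension at most $2s$ in $H_v$. The projectors onto these subspaces have a sum of norm at most $8N_w^{k/s}$.

\textit{Step 4: all heights.} Let $N=2^\ell$ with $\ell\ge1$, the case $N=1$ being trivial. Apply Step 3 with $s=16k$ to every node containing $2^i$ blocks, where $i$ is either a power of two below $\ell$ or $\ell$ itself. There are at most $\lceil\log_2\ell\rceil+1$ such values of $i$. For each block, intersect the resulting subspaces. This gives $H_v^*\subset H_v$ of codimension at most $r$, with projector $\Pi_v^*$.

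Every node $w$ with $N_w\ge2$ lies in a treated node containing at most $N_w^2$ blocks. Therefore $\|\sum_{v\subset w}\Pi_v^*\|\le8N_w^{1/8}$.

Let $E_v$ be the block row of $E$, and let $P_v^*$ project onto $\{x\in\R^B:E_v^Tx\in H_v^*\}$. Its nullity is at most $r$, and $E_v^TP_v^*E_v\preceq\|A_{vv}\|\,\Pi_v^*$. It follows that
\[
\|(P^*AP^*)_{ww}\|=\Bigl\|\sum_{v\subset w}E_v^TP_v^*E_v\Bigr\|\le8N_w^{1/8}\max_{v\subset w}\|A_{vv}\| .
\]
The two blocks of $P^*AP^*$ between the children of $w$ have rank at most $k$ and obey this norm bound. Summing their squared Frobenius norms over $w$, and adding those of the diagonal blocks, gives $\|P^*AP^*\|_F^2\le\Xi(A)$. \qed

\end{document}
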